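\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,fullpage}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Balancing Stability and Accuracy\\ of Invertible Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invertible neural networks need large Lipschitz constants to fit multimodal distributions.
In this paper, we determine how large these constants must be in the worst case.
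Consider any distribution with entropy $H$ and Fisher information $J$ relative to the standard normal one.
We show that it is fitted by a map $T$ with $\Lip(T^{-1})\le L$ and $\Lip(T)\le\ell$ up to the Kullback--Leibler error $H/L+J/(2\ell^2)$, in every dimension.
The first term is optimal including its constant, even for Gaussian mixture latent distributions, and the second is optimal up to a factor $e^2$.
For inverse problems with Gaussian noise, we construct invertible posterior samplers that are globally Lipschitz in the latent variable and in the measurement.
For a Gaussian prior, their constants depend only on the mutual information, the noise level and the accuracy.
\end{abstract}

\section{Introduction}
Invertible neural networks (INNs) are widely used for sampling from data distributions and from posteriors of inverse problems \cite{Ard}.
Given a target $\mu$ on $\R^d$, one trains a homeomorphism $T$ such that $T^{-1}(Z)$ is approximately $\mu$-distributed for a simple latent variable $Z$.
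Such a model is numerically reliable only if $T$ and $T^{-1}$ have moderate Lipschitz constants \cite{Beh21}.
Hagemann and Neumayer \cite{HN} proved that, for Gaussian $Z$, the constant $\Lip(T^{-1})$ explodes when separated modes are fitted with increasing accuracy.
As a remedy, they proposed Gaussian mixture latent distributions.
Further lower bounds were obtained in \cite{Cor,Iss,Sal,Tan,Ver}.

Much less is known about upper bounds.
Exact Lipschitz transport maps exist for strongly log-concave targets \cite{Caf} and for regular perturbations of Gaussians \cite{FMS,Gwo,MS,Nee}.
However, already for two equally weighted Gaussians with variance $\sigma^2$ and means at distance $\Delta$, an exact generator has Lipschitz constant at least $\sigma\exp(\Delta^2/(8\sigma^2))$, see \cite{Sal}.
For image data, this is exponential in the dimension.
The universality theorems in \cite{KMR,Tes} do not control the conditioning, and the well-conditioned networks in \cite{Lee} require log-concave targets.
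Recently, Iske and Sch\"onlieb \cite{IS} showed that bi-Lipschitz flows are dense in total variation if their constants may depend on the target and the accuracy.
Hence, the basic quantitative question has remained open:
\emph{Which accuracy can be reached for a general target with prescribed Lipschitz constants?}

Our main result answers this question for the Kullback--Leibler divergence, which is the usual maximum likelihood loss.
Let $\gamma$ be the standard normal distribution, and let $H(\mu)$ and $J(\mu)$ be the entropy and the Fisher information relative to $\gamma$.
For all $L,\ell\ge1$, we construct $T$ with $\Lip(T^{-1})\le L$, $\Lip(T)\le \ell$ and
\[
\KL\bigl(\mu\,|\,{T^{-1}}_\#\gamma\bigr)\le \frac{H(\mu)}{L}+\frac{J(\mu)}{2\ell^2}.
\]
No assumption on the shape of $\mu$ is needed, and the dimension does not appear.
Further, we prove that the factor $1/L$ is exactly optimal for every $L$.
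This remains true for non-invertible generators, arbitrary latent dimensions and any fixed number of mixture components.
The extremal targets are multimodal, so that the mechanism found in \cite{HN} is the worst possible one.
Building on this inequality, we obtain three further results.
\begin{itemize}
\item If the target is a mixture of $r$ translated components of bounded Fisher information, a latent Gaussian mixture gives Lipschitz constants that are polylogarithmic in $r$ and independent of the positions of the components. This justifies the remedy from \cite{HN} in every dimension.
\item Inverse problems with Gaussian noise admit invertible posterior samplers that are also Lipschitz in the measurement, even for discontinuous forward maps. Regularity of the sampler in the measurement is an assumption in robustness results such as \cite{AHS}.
\item After adding noise of level $\sigma$, every normalized data distribution is fitted up to the loss $\delta$ by a residual flow of depth $O(\log(d/(\sigma\delta)))$. Its condition number is $O(d/(\sigma\delta))$.
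\end{itemize}

The proofs rest on the convexity of the loss on gradients of convex functions.
This is McCann's displacement convexity \cite{McC}, see also \cite[Chap.~9]{AGS}, and such maps were proposed as flows in \cite{Hua}.
It is also known that entropy and Fisher information control integrals of the Jacobian of the optimal transport map \cite{CE,Kol}.
To get uniform bounds instead, we solve the transport problem exactly for a noisier target and then average the solution over the noise.

\paragraph{Outline}
Section~\ref{sec:pre} collects the required tools.
In Section~\ref{sec:main}, we prove the main inequality, its optimality and the result on mixtures.
Inverse problems are treated in Section~\ref{sec:post} and network architectures in Section~\ref{sec:arch}.
Section~\ref{sec:concl} discusses limitations and open questions.

\section{Preliminaries}\label{sec:pre}
\paragraph{Entropy and Fisher Information}
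We identify absolutely continuous measures with their Lebesgue densities and set $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.
Pinsker's inequality reads $\TV\le\sqrt{\KL/2}$.
For a probability measure $\mu=\varrho\gamma$ on $\R^d$, let
\[
H(\mu)=\KL(\mu|\gamma)=\int\log\varrho\dx\mu,\qquad J(\mu)=4\int|\nabla\sqrt\varrho|^2\dx\gamma ,
\]
where $J(\mu)=\infty$ if $\sqrt\varrho$ is not weakly differentiable.
Both functionals are convex, and $H(\mu)<\infty$ implies a finite second moment.
The logarithmic Sobolev inequality states that $H\le J/2$.

For $s\in(0,1]$, we denote by $\mu^s$ the law of $\sqrt{1-s^2}\,X+sW$, where $X\sim\mu$ and $W\sim\gamma$ are independent.
This is the Ornstein--Uhlenbeck flow at the time $u$ with $e^{-2u}=1-s^2$.
Along this flow, $H$ has derivative $-J$, and $J$ decays at least like $e^{-2u}$, see \cite[Chap.~5]{BGL}.
Therefore,
\begin{equation}\label{eq:diss}
0\le H(\mu)-H(\mu^s)\le \tfrac12s^2J(\mu).
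\end{equation}
If only $H(\mu)$ is finite, then still $H(\mu^s)\to H(\mu)$ as $s\to0$ by lower semi-continuity.

Let $\Psi(b)$ be the probability that a standard normal number exceeds $b$.
It satisfies $\Psi(b+\rho)\le e^{-b\rho}\Psi(b)$ and $\Psi(b)\ge e^{-b^2}/4$ for $b,\rho\ge0$.
If $U$ is the open $\rho$-neighborhood of a Borel set $B$ and $\gamma(U)=\Psi(b')$, the Gaussian isoperimetric inequality \cite[Chap.~8]{BGL} states that $\gamma(B)\le\Psi(b'+\rho)$.
Hence, for $b\ge0$,
\begin{equation}\label{eq:iso}
\gamma(U)\le\Psi(b)\quad\Longrightarrow\quad\gamma(B)\le e^{-b\rho}\gamma(U).
\end{equation}

\paragraph{Optimal Transport}
By the Brenier--McCann theorem, there is a unique gradient $S$ of a convex function with $S_\#\mu^s=\gamma$.
It satisfies the Monge--Amp\`ere equation \cite{McC}
\begin{equation}\label{eq:MA}
\mu^s(x)=\gamma(S(x))\det DS(x)\quad\text{a.e.}
\end{equation}
Caffarelli's contraction theorem \cite{Caf} states that the Brenier map from $e^{-V}$ to $\gamma$ is $\sqrt\beta$-Lipschitz if $D^2V\le\beta I_d$.
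For $V=-\log\mu^s$, the matrix $s^{-2}I_d-D^2V$ is a positive multiple of a conditional covariance.
Thus,
\begin{equation}\label{eq:Caf}
0< DS\le s^{-1}I_d\quad\text{a.e.}
\end{equation}
By uniqueness and the Arzel\`a--Ascoli theorem, weak convergence of $\mu$ implies locally uniform convergence of $S$.
In particular, $S$ depends measurably on $\mu$.

\paragraph{Invertible Maps}
For $0<a\le b$, let $\cG(a,b)$ be the convex set of Lipschitz gradient maps $T\colon\R^d\to\R^d$ with $aI_d\le DT\le bI_d$ a.e., and let $\cG$ be the union of these sets.
Any $T\in\cG(a,b)$ is a homeomorphism with $\Lip(T)\le b$ and $\Lip(T^{-1})\le1/a$.
The generated distribution and the loss are
\[
q_T={T^{-1}}_\#\gamma=\gamma(T)\det DT,\qquad \cL_\mu(T)=\KL(\mu|q_T).
\]
Note that $\cL_\mu(\id)=H(\mu)$.
As in the analysis in \cite{HN}, we first work with general homeomorphisms and discuss architectures afterwards.
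An \emph{$r$-mixture} is a measure $\sum_{j=1}^rp_j\mathcal N(m_j,I_m)$ on some $\R^m$.
Another common variance would only rescale the Lipschitz constants.

Let $L,\ell\ge1$, $T\in\cG(1/L,\ell)$, $\Delta x=x-x'$ and $\Delta z=T(x)-T(x')+w$ with some $w\in\R^d$.
Then
\begin{equation}\label{eq:incr}
\frac{|\Delta x|^2}{L}+\frac{|\Delta z|^2}{\ell}\le4\langle\Delta x,\Delta z\rangle+6L|w|^2 .
\end{equation}
Indeed, $Q=\langle \Delta x,T(x)-T(x')\rangle$ dominates both $|\Delta x|^2/L$ and $|T(x)-T(x')|^2/\ell$.
So the left-hand side is at most $3Q+2|w|^2$, whereas $4\langle\Delta x,\Delta z\rangle\ge4Q-|\Delta x|^2/L-4L|w|^2\ge3Q-4L|w|^2$.
Inequalities of this form are preserved under extension, by the change of variables that Minty \cite{Min} used for monotone operators.

\begin{lemma}\label{lem:ext}
Let $L,\ell\ge1$ and $\Lambda>0$.
Let $\Gamma\subset\R^d\times\R^n\times\R^d$ be a set of triples $(x,y,z)$ whose differences satisfy
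\begin{equation}\label{eq:quad}
\frac{|\Delta x|^2}{L}+\frac{|\Delta z|^2}{\ell}\le4\langle\Delta x,\Delta z\rangle+\Lambda^2|\Delta y|^2 .
\end{equation}
Then there are mutually inverse maps $T(\cdot,y)$ and $G(y,\cdot)$ of $\R^d$, $y\in\R^n$, with $T(x,y)=z$ on $\Gamma$ and, globally,
\[
|\Delta G|\le4L|\Delta z|+\sqrt L\Lambda|\Delta y|,\qquad|\Delta T|\le4\ell|\Delta x|+\sqrt\ell\Lambda|\Delta y|.
\]
\end{lemma}
\begin{proof}
Inequality \eqref{eq:quad} is equivalent to $|\Delta x-2L\Delta z|^2\le(4L^2-L/\ell)|\Delta z|^2+L\Lambda^2|\Delta y|^2$.
Hence, $(y,z)\mapsto x-2Lz$ is well-defined and $1$-Lipschitz with respect to a Hilbert norm.
By Kirszbraun's theorem, it has a $1$-Lipschitz extension $g$ to the whole space.
The graph of $G(y,z)=2Lz+g(y,z)$ again satisfies \eqref{eq:quad}.
As $\Lip(g(y,\cdot))<2L$, the map $G(y,\cdot)$ is bijective by Banach's fixed point theorem.
The bounds follow by setting $\Delta y$, $\Delta z$ or $\Delta x$ to zero in \eqref{eq:quad}.
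\end{proof}

\section{Analyzing the Trade-off between Stability and Accuracy}\label{sec:main}
We start with the consequences of convexity.

\begin{lemma}\label{lem:conv}
Let $H(\mu)<\infty$.
\begin{enumerate}[(i)]
\item If $\Phi$ is a random element of $\cG(a,b)$ with $\E|\Phi(x)|<\infty$ for some $x$, then $\E\Phi\in\cG(a,b)$ and $\cL_\mu(\E\Phi)\le\E\cL_\mu(\Phi)$.
\item For $T_1,T_2\in\cG$, it holds $\int|T_1-T_2|^2\dx\mu\le4\cL_\mu(T_1)+4\cL_\mu(T_2)$.
\item For $F\in\cG$, $t\in[0,1]$ and $T=t\,\id+(1-t)F$, it holds
\[
\cL_\mu(T)\le tH(\mu)+\cL_\mu(F),\qquad\TV(\mu,q_T)\le t(H(\mu)+1)+\sqrt{\cL_\mu(F)/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
With $\mu=\varrho\gamma$, we have $\cL_\mu(T)=\int\lambda_T\dx\mu$, where
\begin{equation}\label{eq:lambda}
\lambda_T(x)=\log\frac{\mu(x)}{q_T(x)}=\log\varrho(x)+\frac{|T(x)|^2-|x|^2}2-\log\det DT(x).
\end{equation}
Since $-\log\det$ is convex on positive definite matrices, $\lambda_T(x)$ is convex in $T$.
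This gives (i) and the first part of (iii).
Using the quadratic term, we get
\[
0\le\cL_\mu\Bigl(\frac{T_1+T_2}2\Bigr)\le\frac{\cL_\mu(T_1)+\cL_\mu(T_2)}2-\frac18\int|T_1-T_2|^2\dx\mu,
\]
which is (ii).
Finally, $\TV(\mu,q_T)=\int\chi(\lambda_T)\dx\mu$ with $\chi(\lambda)=(1-e^{-\lambda})_+$.
The function $\chi$ is non-decreasing, $1$-Lipschitz and zero on $(-\infty,0]$.
Thus, $\lambda_T\le t\log\varrho+(1-t)\lambda_F$ implies $\chi(\lambda_T)\le t(\log\varrho)_++\chi(\lambda_F)$.
We conclude with $\int(\log\varrho)_+\dx\mu\le H(\mu)+1/e$ and Pinsker's inequality.
\end{proof}

By (iii), interpolating with the identity controls $\Lip(T^{-1})$.
The next proposition controls $\Lip(T)$.
Its point is that the error is measured against $\mu$ itself, although the transport problem is solved for $\mu^s$.

\begin{Proposition}\label{prop:smooth}
Let $H(\mu)<\infty$, $s\in(0,1]$ and $c=\sqrt{1-s^2}$.
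Write the Brenier map from $\mu^s$ to $\gamma$ as $S=\id+v$ and set
\[
F(x)=x+c\,\E\,v(cx+sW),\qquad W\sim\gamma.
\]
Then $F$ is smooth, $F\in\cG(s^2,1/s)$ and $\cL_\mu(F)\le H(\mu)-H(\mu^s)$.
\end{Proposition}
\begin{proof}
The random gradient map $\Phi(x)=x+cv(cx+sW)$ has the Jacobian $s^2I_d+c^2DS(cx+sW)$.
So it belongs to $\cG(s^2,1/s)$ by \eqref{eq:Caf}.
Its mean $F$ is smooth, being defined by a Gaussian convolution.
By Lemma~\ref{lem:conv}(i), it suffices to bound $\E\cL_\mu(\Phi)$.

Let $X\sim\mu$ be independent of $W$, and evaluate $v$ and $Dv$ at $cX+sW\sim\mu^s$.
From \eqref{eq:lambda} and \eqref{eq:MA}, we obtain
\begin{align*}
\E\cL_\mu(\Phi)-H(\mu)&=\E\Bigl[c\langle X,v\rangle+\tfrac{c^2}2|v|^2-\log\det(I_d+c^2Dv)\Bigr],\\
H(\mu^s)&=\E\Bigl[-\langle cX+sW,v\rangle-\tfrac12|v|^2+\log\det(I_d+Dv)\Bigr].
\end{align*}
All terms are integrable because $v$ is Lipschitz and $H(\mu^s)<\infty$.
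Gaussian integration by parts gives $\E\langle W,v\rangle=s\,\E\tr Dv$.
Adding both lines, we therefore get
\[
\E\cL_\mu(\Phi)-H(\mu)+H(\mu^s)\le\E\sum_{i=1}^d\Bigl[\log\frac{1+\alpha_i}{1+c^2\alpha_i}-s^2\alpha_i\Bigr],
\]
where $\alpha_i>-1$ are the eigenvalues of $Dv$.
Each summand is non-positive, since
\[
\log\frac{1+\alpha}{1+c^2\alpha}\le\frac{s^2\alpha}{1+c^2\alpha}\le s^2\alpha\qquad\text{for }\alpha>-1.\qedhere
\]
\end{proof}

Now, we can state the main inequality.

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $\R^d$ with $H(\mu)<\infty$ and let $L,\ell\ge1$.
Then there is a smooth $T\in\cG(1/L,\ell)$, so that $\Lip(T^{-1})\le L$ and $\Lip(T)\le\ell$, with
\[
\KL\bigl(\mu\,|\,{T^{-1}}_\#\gamma\bigr)\le\frac{H(\mu)}L+\frac{J(\mu)}{2\ell^2},\qquad
\TV\bigl(\mu,{T^{-1}}_\#\gamma\bigr)\le\frac{H(\mu)+1}L+\frac{\sqrt{J(\mu)}}{2\ell}.
\]
The term $J(\mu)/(2\ell^2)$ can be replaced by $H(\mu)-H(\mu^{1/\ell})$, which vanishes as $\ell\to\infty$ even if $J(\mu)=\infty$.
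\end{theorem}
\begin{proof}
Take $F$ from Proposition~\ref{prop:smooth} with $s=1/\ell$ and set $T=\frac1L\id+(1-\frac1L)F$.
Then $T\in\cG(1/L,\ell)$, and the estimates follow from Lemma~\ref{lem:conv}(iii) and \eqref{eq:diss}.
\end{proof}

In practice, a little noise is often added to the data before training.
In this case, no regularity of the data distribution is needed at all.

\begin{corollary}\label{cor:noisy}
Let $\mu$ be any probability measure on $\R^d$ with $\int|x|^2\dx\mu\le d$, let $\sigma\in(0,1]$ and $L>1$.
Then there is $T\in\cG(1/L,1/\sigma)$ with $\KL(\mu^\sigma|\,{T^{-1}}_\#\gamma)\le d/(L-1)$.
\end{corollary}
\begin{proof}
Let $S$ be the Brenier map from $\mu^\sigma$ to $\gamma$ and $T=\frac1L\id+(1-\frac1L)S$.
Then $\int|T|^2\dx\mu^\sigma\le d=\int|S|^2\dx\mu^\sigma$ and $\det DT\ge(1-\frac1L)^d\det DS$.
By \eqref{eq:MA}, the loss is at most $-d\log(1-\frac1L)\le d/(L-1)$.
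\end{proof}

\paragraph{Optimality}
Next, we show that these bounds cannot be improved.
Isoperimetry was applied to generators with many modes in \cite{Iss,Tan}.
In order to reach the exact constant, we allow the neighborhoods of the modes to overlap up to $k$ times.

\begin{lemma}\label{lem:lower}
Let $A_1,\ldots,A_M\subset\R^d$ be closed sets with pairwise distances at least $\Delta>0$ and $\mu(A_i)=1/M$.
Let $\nu=G_\#\pi$ with an $r$-mixture $\pi$ and $\Lip(G)\le L$.
For an integer $k\ge1$ and $b>0$, set
\[
\rho=\frac\Delta L\sqrt{\frac k{2(k+1)}},\qquad\kappa=\frac{rk}{M\Psi(b)}.
\]
Then $\KL(\mu|\nu)\ge(1-\kappa)b\rho-\log k$ and $\TV(\mu,\nu)\ge1-\kappa-ke^{-b\rho}$.
\end{lemma}
\begin{proof}
Let $U_i$ be the open $\rho$-neighborhood of $G^{-1}(A_i)$.
No point $z$ lies in $k+1$ of these sets.
Otherwise, there are $z_0,\ldots,z_k$ with $|z_i-z|<\rho$ and pairwise distances at least $\Delta/L$, which leads to the contradiction
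\[
\frac{k(k+1)}2\frac{\Delta^2}{L^2}\le\sum_{i<j}|z_i-z_j|^2\le(k+1)\sum_i|z_i-z|^2<(k+1)^2\rho^2 .
\]
Hence, $\sum_i\pi(U_i)\le k$, and the same holds for every component of $\pi$.
Call $i$ good if every component gives $U_i$ mass at most $\Psi(b)$.
Then at most $\kappa M$ indices are not good.
By \eqref{eq:iso}, we have $\nu(A_i)\le e^{-b\rho}\pi(U_i)$ for good $i$, and trivially $\nu(A_i)\le\pi(U_i)$ for all $i$.
Testing with the union of the good $A_i$ gives the bound on $\TV$.
The data processing inequality and Jensen's inequality yield
\[
\KL(\mu|\nu)\ge-\frac1M\sum_i\log\bigl(M\nu(A_i)\bigr)\ge(1-\kappa)b\rho-\log\sum_i\pi(U_i).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
In (i) and (ii), $\nu$ ranges over all images of $r$-mixtures, of any dimension, under $L$-Lipschitz maps.
\begin{enumerate}[(i)]
\item For all $L\ge1$ and $r\ge1$, it holds
\[
\sup_{d}\ \sup_{\mu:\,0<H(\mu)<\infty}\ \inf_\nu\frac{\KL(\mu|\nu)}{H(\mu)}=\frac1L .
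\]
\item For every sufficiently large $d$, there is a measure $\mu$ on $\{-1,1\}^d$ such that for all $\sigma\le1/8$ and $1\le r,L\le e^{d/32}$,
\[
\KL(\mu^\sigma|\nu)\ge\frac d{30L},\qquad\TV(\mu^\sigma,\nu)\ge\frac1{30}\min\Bigl\{1,\frac dL\Bigr\}.
\]
\item Let $\ell\ge1$ and $\mu=\mathcal N(0,(e\ell)^{-2}I_d)$.
For every $\ell$-Lipschitz homeomorphism $T$ and every $r$-mixture $\pi$ on $\R^d$, it holds $\KL(\mu|\,{T^{-1}}_\#\pi)\ge J(\mu)/(2e^2\ell^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The upper bound is Theorem~\ref{thm:main} with $\ell\to\infty$.
For the lower bound, fix $K>0$ and $k$.
Let $d=M$ be large, define $a$ by $\Psi(a)=1/M$ and set
\[
A_i=\{x\in\R^M: x_i\ge a+K/a,\ x_j\le a\text{ for all }j\ne i\}.
\]
Let $\mu$ be $\gamma$ conditioned on $\bigcup_iA_i$.
As $M\to\infty$, we have
\[
H(\mu)=-\log\Bigl(\frac{\Psi(a+K/a)}{\Psi(a)}\Bigl(1-\frac1M\Bigr)^{M-1}\Bigr)\to K+1.
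\]
We apply Lemma~\ref{lem:lower} with $\Delta=\sqrt2K/a$ and $b=a-1$.
Then $\kappa\le rke^{-(a-1)}\to0$, so the supremum is at least
\[
\frac1{K+1}\Bigl(\frac KL\sqrt{\frac k{k+1}}-\log k\Bigr).
\]
Letting first $K\to\infty$ and then $k\to\infty$ proves the claim.

(ii) By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points.
So a greedy choice gives $M\ge e^{d/8}$ points $m_i\in\{-1,1\}^d$ with Euclidean distances at least $\sqrt d$.
Let $\mu$ be uniform on them, and let $A_i$ be the closed ball of radius $\sqrt d/4$ around $\sqrt{1-\sigma^2}\,m_i$.
These balls have distances at least $\Delta=\sqrt d/3$.
Conditioning the noise on $|W|\le2\sqrt d$, we write $\mu^\sigma=(1-\eta)\mu_0+\eta\mu_1$ with $\mu_0(A_i)=1/M$ and $\eta\le e^{-d/2}$.

We apply Lemma~\ref{lem:lower} to $\mu_0$ with $k=1$ and $b=\sqrt d/4$, so that $b\rho=d/(24L)$ and $\kappa\le4e^{-d/32}$.
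The divergence of a mixture is at least the average divergence of its components minus the entropy of the weights, which is at most $2\sqrt\eta$ here.
Hence,
\[
\KL(\mu^\sigma|\nu)\ge(1-\eta)(1-\kappa)\frac d{24L}-2e^{-d/4},\qquad
\TV(\mu^\sigma,\nu)\ge1-e^{-d/(24L)}-5e^{-d/32}.
\]
Since $e^{-d/32}\le1/L$ and $1-e^{-x/24}\ge\min\{1,x\}/25$, both claims follow for large $d$.

(iii) The density of ${T^{-1}}_\#\pi$ is at most $(2\pi)^{-d/2}\ell^d$, and $\mu$ has the differential entropy $\frac d2\log(2\pi e)-d\log(e\ell)$.
So the divergence is at least $d/2$, whereas $J(\mu)\le e^2\ell^2d$.
\end{proof}

\paragraph{When Gaussian Mixture Models Help}
By Theorem~\ref{thm:lower}, latent mixtures do not improve the worst case, in which the target has far more modes than the latent distribution.
The situation changes if there are enough components.
Then the positions of the modes, which enter $H(\mu)$ quadratically, no longer matter.
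Since the modes may overlap in an arbitrary way, we first group them using the exponential shifts of Miller, Peng and Xu \cite{MPX}.

\begin{theorem}\label{thm:mix}
There is an absolute constant $C$ with the following property.
Let $\mu=\sum_{i=1}^rp_i\,\mu_i(\cdot-m_i)$ with $r\ge2$, arbitrary $m_i\in\R^d$ and $\bar J=\sum_ip_iJ(\mu_i)<\infty$.
For every $\delta\in(0,1/2]$, there are an $r$-mixture $\pi$ on $\R^d$ and a homeomorphism $T$ with
\[
\TV\bigl(\mu,{T^{-1}}_\#\pi\bigr)\le\delta,\qquad\max\bigl\{\Lip(T),\Lip(T^{-1})\bigr\}\le\Bigl(\frac{\bar J+\log r+2}\delta\Bigr)^C.
\]
\end{theorem}
\begin{proof}
Call a quantity polynomial if it obeys a bound of this form.
It suffices to reach the error $6\delta$.
Write $X=m_\iota+\xi\sim\mu$, where $\iota\sim p$ and $\xi\sim\mu_\iota$ given $\iota$.
Set
\[
P^2=4\log r+\frac{\bar J+2}\delta,\qquad Q=\log\frac r\delta,\qquad D=\frac{22PQ}\delta,\qquad\beta=\frac{D^2}{2Q}.
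\]
Let $A$ be the set of vectors $u$ with $|\langle u,m_a-m_b\rangle|\le P|m_a-m_b|$ for all $a,b$.
Then $\gamma(A^c)\le r^2e^{-P^2/2}$.
The law of $\xi$ has relative entropy at most $\bar J/2$.
By data processing, $\xi\notin A$ has probability at most $(\bar J/2+\log2)/\log(1/\gamma(A^c))\le\delta$.

\emph{Grouping.}
Take independent standard exponential variables $E_1,\ldots,E_r$ and the scores $s_a(x)=\beta E_a-|x-m_a|^2/2$.
Let $a(i)$ maximize $s_a(m_i)$, and call $i$ clear if the maximum exceeds all other scores by at least $\beta\delta=11PD$.
Given the winner and the other variables, the excess stochastically dominates $\beta E_1$ by memorylessness.
So each $i$ is clear with probability at least $1-\delta$.
Also, $\max_aE_a\le Q$ holds with probability at least $1-\delta$.
We fix a realization with $\max_aE_a\le Q$ for which the clear indices have $p$-mass at least $1-2\delta$.
From $s_{a(i)}(m_i)\ge s_i(m_i)\ge0$, we get $|m_i-m_{a(i)}|\le D$ for all $i$.

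Let $i$ be clear, $a=a(i)$, $b\ne a$ and $\omega=|m_a-m_b|$.
Then $s_a(m_i)-s_b(m_i)\ge2P\omega+P^2$.
For $\omega\le5D$, this follows from clearness.
Otherwise, the difference is at least $(\omega-D)^2/2-D^2/2\ge 3D\omega/2$.
As $s_a-s_b$ is affine with gradient $m_a-m_b$, we conclude
\begin{equation}\label{eq:margin}
s_a(x)-s_b(x)\ge P|m_a-m_b|+P^2\qquad\text{for }x\in m_i+A.
\end{equation}

\emph{Fitting the groups.}
Let $p'_a$ be the probability of $a(\iota)=a$, and let $\nu_a$ be the law of $X-m_a$ given this event.
By convexity, $\sum_ap'_aJ(\nu_a)\le J'\coloneqq2\bar J+2D^2$.
Theorem~\ref{thm:main} with $L=\ell=(J'+1)/\delta$ gives maps $T_a\in\cG(1/L,L)$ for the $\nu_a$.
On average, their loss is at most $1$ and their total variation error is at most $2\delta$.
By Lemma~\ref{lem:conv}(ii) and Markov's inequality, we have with probability at least $1-\delta$ that
\begin{equation}\label{eq:displ}
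|T_a(X-m_a)-(X-m_a)|\le R\coloneqq2\sqrt{(J'+1)/\delta},\qquad a=a(\iota).
\end{equation}
Set $\theta=R^2/P^2$ and $Z=T_a(X-m_a)+(1+\theta)m_a$ with $a=a(\iota)$.
The law of $Z$ is within $2\delta$ of $\pi=\sum_ap'_a\mathcal N((1+\theta)m_a,I_d)$.

\emph{Gluing.}
Let $\Gamma$ consist of the values of $(X,Z)$ for which $\xi\in A$, $\iota$ is clear and \eqref{eq:displ} holds.
These conditions are met with probability at least $1-4\delta$.
Consider two elements of $\Gamma$ from groups $a\ne b$ and put $\Delta m=m_a-m_b$.
Adding \eqref{eq:margin} for both points gives $\langle\Delta x,\Delta m\rangle\ge2P|\Delta m|+2P^2$, and in particular $|\Delta x|\ge2P$.
Since $\Delta z=\Delta x+\theta\Delta m+w$ with $|w|\le2R$, we obtain
\[
\langle\Delta x,\Delta z\rangle\ge|\Delta x|^2+2R^2-2R|\Delta x|\ge\tfrac12|\Delta x|^2 .
\]
Further, $\langle\Delta x,\Delta m\rangle\ge|\Delta m|^2-2(D+P)|\Delta m|$ implies $|\Delta m|\le|\Delta x|+2(D+P)$.
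Thus, $|\Delta z|\le K|\Delta x|$ for a polynomial $K$.
So \eqref{eq:quad} holds without the variable $y$ and with the constants $L$ and $\max\{L,K^2\}$.
For two elements of the same group, it holds by \eqref{eq:incr}.
Lemma~\ref{lem:ext} now gives a homeomorphism $T$ with polynomial constants such that $T(X)=Z$ with probability at least $1-4\delta$.
Hence, $\TV(\mu,{T^{-1}}_\#\pi)=\TV(T_\#\mu,\pi)\le6\delta$.
\end{proof}

\section{Sampling Posteriors with Stable INNs}\label{sec:post}
In this section, we consider the inverse problem
\[
Y=f(X)+\sigma W,
\]
where $f\colon\R^d\to\R^n$ is measurable, $\E|f(X)|^2<\infty$, and $W\sim\mathcal N(0,I_n)$ is independent of $X$.
Let $\mu_y$ be the posterior of $X$ given $Y=y$, let $\MI$ denote the mutual information and set
\[
\bar H=\E H(\mu_Y)=H(P_X)+\MI(X;Y),\qquad\bar J=\E J(\mu_Y).
\]
For a standard normal prior, $\bar H$ is just the mutual information.
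If in addition $f$ is Lipschitz, then $\bar J=\sigma^{-2}\E\|Df(X)\|_F^2$.

Applying Theorem~\ref{thm:main} separately for each $y$ gives no control on the dependence on $y$.
Therefore, we also average over additional measurement noise.

\begin{theorem}\label{thm:post}
Let $\bar H<\infty$, $\delta\in(0,1/2]$ and $L=4(\bar H+1)/\delta$.
Then there are $\ell\ge1$ and mutually inverse maps $T(\cdot,y)$ and $G(y,\cdot)$ of $\R^d$, $y\in\R^n$, such that
\[
\E\,\TV\bigl(\mu_Y,G(Y,\cdot)_\#\gamma\bigr)\le\delta
\]
and, for all arguments and an absolute constant $C$,
\begin{align*}
|G(y,z)-G(y',z')|&\le4L|z-z'|+C\sigma^{-1}L\sqrt{L\log L}\,|y-y'|,\\
|T(x,y)-T(x',y')|&\le4\ell|x-x'|+C\sigma^{-1}L\sqrt{\ell\log L}\,|y-y'|.
\end{align*}
If $\bar J<\infty$, we can take $\ell=1+3\bar J^{1/2}/\delta$.
\end{theorem}
\begin{proof}
By rescaling $y$, we may assume $\sigma=1$.
Set $h=\bar H+1$ and $\tau_j=2^j\delta/(4\sqrt h)$.
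Let $N$ be the first index with $\tau_N\ge1$, so that $1\le N\le1+\log_2L$.
With a further independent standard normal vector $W'$, define the noisier measurements $Y_j=Y+\tau_jW'$.
Let $\mu_{j,y}$ be the law of $X$ given $Y_j=y$.

\emph{Maps for the noisier problems.}
For $j<N$, let $\varphi_j(\cdot,y)\in\cG(\ell^{-2},\ell)$ be the map from Proposition~\ref{prop:smooth} for $\mu_{j,y}$ and $s=1/\ell$.
Further, set $\varphi_N(\cdot,y)=\id$.
These maps are jointly measurable.
We choose $\ell$ such that
\[
\E\,\cL_{\mu_{j,Y_j}}\bigl(\varphi_j(\cdot,Y_j)\bigr)\le\delta^2/16=\tau_0^2h\qquad\text{for all }j<N.
\]
This is possible by dominated convergence.
If $\bar J<\infty$, the stated value of $\ell$ works by \eqref{eq:diss}, because $\E J(\mu_{j,Y_j})\le\bar J$ by convexity.

The mutual information of a Gaussian channel with finite input power is concave in the signal-to-noise ratio, since its derivative is half the minimal mean square error \cite{GSV}.
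Hence, $\MI(X;Y_j)\ge\MI(X;Y)/(1+\tau_j^2)$.
Splitting the logarithm in the definition of the loss, we get
\begin{equation}\label{eq:lossj}
\E\,\cL_{\mu_Y}\bigl(\varphi_j(\cdot,Y_j)\bigr)=\MI(X;Y)-\MI(X;Y_j)+\E\,\cL_{\mu_{j,Y_j}}\bigl(\varphi_j(\cdot,Y_j)\bigr)\le2\tau_j^2h .
\end{equation}
The bound also holds for $j=N$, where the left-hand side equals $\bar H$.

\emph{Averaging.}
Set $F_j(x,y)=\E\,\varphi_j(x,y+\tau_jW')$ and $F=F_0$.
By Lemma~\ref{lem:conv}(ii) with $T_2=\id$, these means exist for $P_Y$-a.e.\ $y$.
Lemma~\ref{lem:conv}(i) and \eqref{eq:lossj} give $\E\cL_{\mu_Y}(F(\cdot,Y))\le2\tau_0^2h=\delta^2/8$.
By Lemma~\ref{lem:conv}(iii), the map $T_0(x,y)=\frac1Lx+(1-\frac1L)F(x,y)$ satisfies
\begin{equation}\label{eq:T0}
\E\,\TV\bigl(T_0(\cdot,Y)_\#\mu_Y,\gamma\bigr)\le\frac hL+\frac\delta4=\frac\delta2 .
\end{equation}
Moreover, Lemma~\ref{lem:conv}(ii) yields $\E|\varphi_j(X,Y_j)-F(X,Y)|^2\le16\tau_j^2h$.
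Set $B^2=8(N+1)L$ and
\[
\Omega=\bigl\{(x,y):\E|\varphi_j(x,y+\tau_jW')-F(x,y)|^2\le B^2\tau_j^2\text{ for }j=0,\ldots,N\bigr\}.
\]
By Markov's inequality, $(X,Y)\notin\Omega$ has probability at most $16(N+1)h/B^2=\delta/2$.

\emph{Regularity on $\Omega$.}
Let $(x,y),(x',y')\in\Omega$ and $u=|y-y'|$.
Let $j$ be the smallest index in $\{0,\ldots,N-1\}$ with $u\le\tau_j$, and let $j=N$ if there is none.
We write
\[
F(x,y)-F(x',y')=F_j(x,y')-F_j(x',y')+w_2-w_1,
\]
where $w_1=F_j(x,y')-F(x,y)$ and $w_2=F_j(x',y')-F(x',y')$.
By the definition of $\Omega$, we have $|w_2|\le B\tau_j$.
A change of measure gives
\[
w_1=\E\bigl[\bigl(\varphi_j(x,y+\tau_jW')-F(x,y)\bigr)\Theta\bigr],
\]
where the Gaussian likelihood ratio $\Theta$ satisfies $\E\Theta=1$ and $\E\Theta^2=e^{u^2/\tau_j^2}$.
We distinguish three cases.
\begin{itemize}
\item If $j=0$, then $w_2=0$. The first factor in $w_1$ has mean zero, so we may replace $\Theta$ by $\Theta-1$. Hence, $|w_1|\le B\tau_0(e^{u^2/\tau_0^2}-1)^{1/2}\le2Bu$.
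\item If $0<j<N$, then $|w_1|\le\sqrt eB\tau_j$ and $\tau_j<2u$.
\item If $j=N$, then $F_N$ does not depend on the measurement. So $|w_1|\le B\tau_N$, and again $\tau_N<2u$.
\end{itemize}
In all cases, $|w_2-w_1|\le6Bu$.
Now, we apply \eqref{eq:incr} to the map $\frac1L\id+(1-\frac1L)F_j(\cdot,y')\in\cG(1/L,\ell)$.
This shows that $\Gamma=\{(x,y,T_0(x,y)):(x,y)\in\Omega\}$ satisfies \eqref{eq:quad} with $\Lambda^2=216LB^2=O(L^2\log L)$.

Lemma~\ref{lem:ext} provides $T$ and $G$ with the claimed constants and $T=T_0$ on $\Omega$.
As total variation is invariant under homeomorphisms, the error bound follows from \eqref{eq:T0} and the bound on the probability of $\Omega^c$.
\end{proof}

\begin{Remark}
The constants of the sampler $G$ involve neither the dimensions nor the regularity of $f$.
The order $\bar H/\delta$ in the latent variable is optimal.
To see this, take $f=0$ and the prior $\mu^{1/8}$ from Theorem~\ref{thm:lower}(ii), for which $\bar H\le d\log8$.
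If $f$ is Lipschitz, then $(x,w)\mapsto(y,T(x,y))$ with $y=f(x)+\sigma w$ is a bi-Lipschitz map of $\R^{d+n}$ whose first output is the measurement.
This is the form of INN considered in \cite{Ard,HN}, with the noise regarded as part of the input.
\end{Remark}

\section{Realizing the Maps by Standard Architectures}\label{sec:arch}
Finally, we show that the maps from Theorem~\ref{thm:main} and Corollary~\ref{cor:noisy} fit into common architectures.
We do not restrict the size of the subnetworks.

\paragraph{Residual Flows}
A residual block \cite{Beh19} is a map $\id+g$, where we require $\Lip(g)\le1/2$.

\begin{Proposition}
For $L,\ell\ge1$, every $T\in\cG(1/L,\ell)$ is a composition of at most $3+\log_{3/2}(4L\ell)$ residual blocks.
\end{Proposition}
\begin{proof}
Let $a_k=(3/2)^k/(2\ell)$ and $T_k=(\id+a_kT)/(1+a_k)$, and let $N$ be the first index with $a_N\ge2L$.
The Jacobians of $T_0$, $T_{k+1}\circ T_k^{-1}$ and $T\circ T_N^{-1}$ are symmetric with eigenvalues
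\[
\frac{1+a_0\alpha}{1+a_0},\qquad\frac{1+a_{k+1}\alpha}{1+a_k\alpha}\Big/\frac{1+a_{k+1}}{1+a_k},\qquad\frac{1+1/a_N}{1+1/(a_N\alpha)},
\]
where $\alpha\in[1/L,\ell]$.
Each is a quotient of two numbers in $[1,3/2]$, so all these maps are residual blocks.
\end{proof}

Together with Corollary~\ref{cor:noisy}, this shows that $O(\log(2d/(\sigma\delta)))$ blocks suffice for the loss $\delta\le1$.
Conversely, $N$ blocks give $\Lip(T^{-1})\le2^N$.
Thus, the target from Theorem~\ref{thm:lower}(ii) needs at least $\log_2(d/(30\delta))$ blocks whenever $\delta\ge de^{-d/32}$.
Logarithmic depth was previously known for the much weaker maximum mean discrepancy, under additional conditions \cite{KC}.

\paragraph{Affine Coupling Networks}
Here, we use the blocks $(x_1,x_2)\mapsto(x_1,x_2\odot\exp(s(x_1))+t(x_1))$, from which the networks in \cite{HN} are built.
Similarly to \cite{Glow}, the permutations between the blocks are replaced by orthogonal matrices.
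The following argument is a real version of the method of Anders\'en and Lempert \cite{AL}.

\begin{Proposition}
Let $d\ge2$, $L,\ell\ge1$, and let $T\in\cG(1/L,\ell)$ be smooth.
For every ball $B$ and $\varepsilon>0$, there is an affine coupling network that is $\varepsilon$-close to $T$ in $C^1(B)$.
On $B$, the Jacobians of all its initial segments have singular values in $[1/L-\varepsilon,\ell+\varepsilon]$.
\end{Proposition}
\begin{proof}
First, the homogeneous polynomial vector fields of degree $k\ge1$ are spanned by the fields $\langle a,x\rangle^kb$ and $\langle a,x\rangle^{k-1}\langle b,x\rangle b$ with orthonormal $a,b$.
Indeed, the divergences of the second type span all homogeneous polynomials of degree $k-1$.
In the inner product $\sum_iP_i(\partial)Q_i$, a field $P$ is orthogonal to the first type exactly if $P(a)$ is parallel to $a$ for all $a$, i.e., if $P(x)=p(x)x$ for a polynomial $p$.
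Since $p\mapsto p(x)x$ is the adjoint of the divergence, the first type spans all divergence-free fields.
The flows of both types, and those of constant fields, are affine coupling blocks in suitable orthonormal coordinates.

The path $(1-u)\id+uT$, $u\in[0,1]$, stays in $\cG(1/L,\ell)$ and is the flow of a smooth time-dependent field.
On a large ball, we approximate this field in $C^1$ with respect to $x$ by a polynomial field that is piecewise constant in time.
Then, we apply Lie--Trotter splitting to the above decomposition.
Both approximations converge in $C^1(B)$ uniformly in $u$, which proves both claims.
\end{proof}

As the generated densities converge on $B$, the total variation bound of Theorem~\ref{thm:main} carries over up to an arbitrarily small error.
Hence, affine coupling networks without padding approximate every target of finite Fisher information with dimension-free conditioning on arbitrarily large balls.
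This addresses the question on well-conditioned couplings from \cite{KMR}, but gives no bound on the depth.

\section{Conclusions}\label{sec:concl}
We determined the worst-case price of stability for invertible generative models.
The bound $\Lip(T^{-1})\le L$ costs exactly the fraction $1/L$ of the relative entropy, and the bound $\Lip(T)\le\ell$ costs the order $1/\ell^2$ of the Fisher information.
In particular, the explosion observed in \cite{HN} is never faster than inversely proportional to the loss.
Latent mixtures remove the dependence on the positions of the modes, but do not help against targets with far more modes than components.

Our results concern the existence of stable maps.
They do not bound the size of the subnetworks or the number of training samples.
Further, we do not know the optimal constant in the Fisher information term, and we did not optimize the exponent in Theorem~\ref{thm:mix}.
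It also remains open whether the Lipschitz constant in the measurement in Theorem~\ref{thm:post} can be reduced to the order $L/\sigma$.

\end{document}
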